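\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title[The optimal moderate deviation bound]{Moderate deviations of suprema of
Gaussian polynomials\\ The optimal bound over all frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how far Weber's lower tail bound for suprema of Gaussian
trigonometrical polynomials can be improved. Let
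\[
X(t)=\sum_{k\le N}a_k\big(g_k\cos2\pi\lambda_kt+g'_k\sin2\pi\lambda_kt\big),
\qquad A=\sum a_k^2,\qquad D=A^2\Big/\sum a_k^4,
\]
where the $\lambda_k$ are arbitrary distinct positive integers. We prove that,
as $D$ and $u$ tend to infinity,
\[
\P\Big\{\sup_{0\le t\le1}X(t)\le u\sqrt A\Big\}\le
\exp\Big\{-\Big(\frac6{5\sqrt5}-o(1)\Big)De^{-u^2/2}\Big\},
\]
and we construct polynomials showing that the constant is optimal. It can be
approached only if the variances $a_k^2$ nearly form a parabola along an
arithmetic progression. The bound also holds for real frequencies, on intervals
that are long enough in terms of their spacing and of $D$. On a fixed proper
arc there is a phase transition at $u^2=\log D+2\log\log D$. Outside a bounded
window around this value we find the optimal exponent with its constant, which
below the transition is an $\ell^{4/3}$ capacity of the arc.
\end{abstract}
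\maketitle

\section{Introduction--Results}

Let $g_k,g'_k$, $k\ge1$, be independent $\mathcal N(0,1)$ variables, let
$a_1,\dots,a_N$ be non-zero reals, and consider
\[
X(t)=\sum_{k=1}^Na_k\big(g_k\cos2\pi\lambda_kt+g'_k\sin2\pi\lambda_kt\big),
\qquad 0=\lambda_0<\lambda_1<\dots<\lambda_N .
\]
We call $X$ \emph{trigonometrical} when the $\lambda_k$ are integers. Put
\[
A=\sum a_k^2,\qquad B=\sum a_k^4,\qquad D(X)=A^2/B .
\]
Thus $D(X)$ is an effective number of terms, equal to $N$ for equal
coefficients. Using the decoupling inequality of Klein, Landau and Shucker
\cite{KLS}, Weber \cite[Th.\,1.6]{W} proved that for trigonometrical $X$,
$0<\eta<1$, $0<\e\le1$ and $A$ large in terms of $B$ and $\eta$,
\begin{equation}\label{weber}
\P\Big\{\sup_{0\le t\le\e}X(t)\le\sqrt{2\eta A\log A}\Big\}\le
\exp\Big\{-\frac{C\e A^{1-\eta}}{\sqrt{\eta(B+1)\log A}}\Big\}.
\end{equation}
The frequencies do not appear on the right, and the coefficients appear only
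through $A$ and $B$. We look for the best bound of this kind. Its exponent is
\[
\Upsilon_\e(D,u)=\inf\Big\{-\log\P\Big\{\sup_{0\le t\le\e}X(t)\le u\sqrt A\Big\}:
\ X\text{ trigonometrical},\ D(X)\ge D\Big\}.
\]

\subsection{The trigonometrical case.}
Let $w(j)=a_k^2/A$ if $j=\lambda_k$, and $w(j)=0$ if $j$ is not a frequency.
With $D=D(X)$, put
\[
p(x)=\frac5{4D}\Big(1-\Big(\frac{5x}{6D}\Big)^2\Big)_+,\qquad
\Delta(X)=\inf_{q\in\Z,\,q\ge1}\ D\sum_{j\ge1}
\big(w(j)-p(j/q)\mathbf 1_{q\mid j}\big)^2 .
\]
So $\Delta(X)$ measures the distance from the variances to a parabola carried by
an arithmetic progression. Since $\sum_{k\ge1}p(k)^2\le\int_0^\infty p^2=1/D$,
we have $0\le\Delta(X)\le2$. Let
\[
c_*=\frac6{5\sqrt5}=0.5366\ldots
\]

\begin{theorem}\label{T1}
{\rm(i)} For every $\alpha>0$ there is $u_0(\alpha)$ such that, for every
trigonometrical $X$ with $D(X)\ge8$ and every $u\ge u_0(\alpha)$,
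\[
\P\Big\{\sup_{0\le t\le1}X(t)\le u\sqrt A\Big\}\le
\exp\Big\{-(1-\alpha)\,c_*\sqrt{1+2\Delta(X)}\;D(X)\,e^{-u^2/2}\Big\}.
\]
{\rm(ii)} As $\min(D,u)\to\infty$, we have
$\Upsilon_1(D,u)\sim c_*De^{-u^2/2}$.
\end{theorem}

No relation between $D$ and $u$ is required. By (i), the constant $c_*$ can be
approached only if $\Delta(X)\to0$. In particular the choice $a_k=1$,
$\lambda_k=k$ is not extremal: there $c_*\sqrt{1+2\Delta(X)}\to1/\sqrt3$.

In the setting of \cite[Cor.\,1.8]{W}, the power $1-\eta$ can be replaced by
$2-\eta$ and by nothing larger.

\begin{corollary}\label{C1}
Let $X_x(t)=\sum_{k\le x}a_k(g_k\cos2\pi kt+g_k'\sin2\pi kt)$, where the reals
$a_k$, now allowed to vanish, satisfy $\sum_{k\le x}a_k^2\sim\log\log x$ and
$\sum_{k\ge1}a_k^4<\infty$. For $0<\eta<2$, as $x\to\infty$,
\[
\P\Big\{\sup_{0\le t\le1}X_x(t)\le\sqrt{2\eta(\log\log x)(\log\log\log x)}\Big\}
\le e^{-(\log\log x)^{2-\eta+o(1)}}.
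\]
There is such a sequence $(a_k)$ for which equality holds for every
$0<\eta<2$.
\end{corollary}

\subsection{The case of a proper arc.}
Over a full period $X$ has mean zero. On a proper arc a few low frequencies can
push the whole path down, and the answer changes. For real
$f\in L^2(\R/\Z)$ and $0<\e<1$ let
\begin{gather*}
\|f\|_*=\Big(\sum_{k\ge1}|\hat f(k)|^{4/3}\Big)^{3/4},\\
\kappa(\e)=\inf\big\{2\|f\|_*^2:\ \hat f(0)=0,\ f\ge1
\text{ a.e.\ on }[0,\e]\big\}.
\end{gather*}
Since $\int_0^1f^2\le2\|f\|_*^2$ when $\hat f(0)=0$, we have
$\e\le\kappa(\e)<\infty$.

\begin{theorem}\label{T2}
Fix $0<\e<1$ and put $u_D=\sqrt{\log D+2\log\log D}$. Let $D\to\infty$ and
$u=u(D)\ge0$.

{\rm(i)} If $u^2-u_D^2\to+\infty$, then
$\Upsilon_\e(D,u)\sim\e\,c_*De^{-u^2/2}$.

{\rm(ii)} If $u^2-u_D^2\to-\infty$, then
$\Upsilon_\e(D,u)\sim\kappa(\e)\sqrt D\,(u_D-u)^2$.
\end{theorem}

For comparison with \eqref{weber}, fix $\e$, $\eta$ and an upper bound $B$ for
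$\sum a_k^4$, and let $A\to\infty$. The best possible exponent in
\eqref{weber} is asymptotic to
\[
\begin{cases}
\e\,c_*\,B^{-1}A^{2-\eta}
 &\text{if $\e=1$, $\eta>0$, or if $\e<1$, $\eta>1$},\\[3pt]
\frac12\kappa(\e)\,B^{-1/2}A\,(\log\log A)^2/\log A
 &\text{if $\e<1$, $\eta=1$},\\[3pt]
2\kappa(\e)(1-\sqrt\eta)^2\,B^{-1/2}A\log A
 &\text{if $\e<1$, $0<\eta<1$}.
\end{cases}
\]

\subsection{The almost periodic case.}
Weber \cite[\S1.2]{W} raises the same question for real frequencies. On long
enough intervals the answer is unchanged, with no diophantine condition.

\begin{theorem}\label{T3}
For every $\alpha>0$ there are $u_0(\alpha)$ and $T_0(\alpha)$ with the
following property. Let $X$ have real frequencies and $D(X)\ge8$, and let $I$
be an interval of length at least
\[
\frac{T_0(\alpha)}{\min_{k\ge1}(\lambda_k-\lambda_{k-1})}
+\frac{2\log D(X)}{\lambda_1}.
\]
Then for $u\ge u_0(\alpha)$,
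\[
\P\Big\{\sup_{t\in I}X(t)\le u\sqrt A\Big\}\le
\exp\big\{-(1-\alpha)c_*D(X)e^{-u^2/2}\big\}.
\]
\end{theorem}

By Theorem \ref{T1}(ii), $c_*$ cannot be increased here, even for $I=\R$.

\medskip\noindent{\bf Discussion.}
For a fixed smooth stationary process with decaying covariance, high
upcrossings are asymptotically Poisson, with intensity given by Rice's formula
\cite{LLR}. Exponential rates at a fixed level, for a fixed spectral measure,
are studied by Feldheim, Feldheim and Mukherjee \cite{FFM1}. Our bounds must be
uniform in the spectrum, so neither smoothness nor decay is available. General
lower tail estimates include those of Lopes and Yao \cite{LY}, for correlations
bounded away from $1$, and Mourtada's characterization of Gaussian small ball
probabilities \cite{M}. The latter holds up to constant factors in the level,
and so does not identify the factor $e^{-u^2/2}$.

The mechanism behind Theorem \ref{T2}(ii) is entropic repulsion. Capacity
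asymptotics for a fixed field are due to Bolthausen, Deuschel and Zeitouni
\cite{BDZ} and, in great generality, to Feldheim, Feldheim and Muirhead
\cite{FFM2}. The exponent $4/3$ comes from optimizing over the spectrum as well.
The parabola solves a classical variational problem of Hodges and Lehmann
\cite{HL} and Epanechnikov \cite{E}. Our work consists in reducing arbitrary
frequencies to that problem. To our knowledge, the asymptotics of $\Upsilon_\e$
are new.

We do not treat the window $u^2-u_D^2=O(1)$ on proper arcs. Theorem \ref{T3}
does not reach the short intervals in Harper's example discussed in \cite{W}.

\medskip\noindent{\it Notation.}
We write $e(x)=e^{2\pi ix}$, $\|x\|$ for the distance from $x$ to $\Z$, $|E|$
for Lebesgue measure and $\#S$ for cardinality. The standard Gaussian measure on
$\R^n$ is $\gamma$, and $G$ has law $\gamma$. From Section \ref{s3} on,
$0<\alpha\le1/100$.

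\section{A decoupling inequality at high levels}\label{s2}

\begin{definition}
Let $0<\delta<1$. A finite family $(v_s)_{s\in S}$ of unit vectors of $\R^n$ is
\emph{$(\delta,u)$-admissible} if $S$ can be split into non-empty blocks
$S_1,\dots,S_m$ such that
\begin{itemize}
\item[(a)] $|v_s-v_{s'}|\ge\delta$ if $s,s'$ lie in different blocks;
\item[(b)] each block has an injection $j:S_i\to\Z\cap[0,u^2]$ with
$|v_s-v_{s'}|\ge|j(s)-j(s')|/u^2$;
\item[(c)] $\sum_{s'\notin S_i}\ip{v_s}{v_{s'}}^2\le u^4$ for each $s\in S_i$.
\end{itemize}
\end{definition}

Subfamilies of admissible families are admissible.

\begin{proposition}\label{dec}
Let $(v_s)_{s\in S}$ be $(\delta,u)$-admissible. Let $K\subset\R^n$ have
$\gamma(K)>0$ and barycenter $b=\gamma(K)^{-1}\int_Kx\dd\gamma$. Assume that
$\ip{x-b}{v_s}\le u_s$ for all $x\in K$, $s\in S$, where $|u_s-u|\le1$. Then
\[
-\log\gamma(K)\ge\frac{|b|^2}2+\frac{1-o(1)}{2\pi u^2}\sum_{s\in S}e^{-u_s^2/2},
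\]
where $o(1)$ depends only on $\delta$ and $u$, and tends to $0$ as
$u\to\infty$.
\end{proposition}

We add the blocks one at a time, as in Boppana and Spencer's proof of Janson's
inequality \cite{BS}, and recenter the measure at each step. Centering also
replaces symmetry in the correlation inequality of Nakamura and Tsuji
\cite{NT}. We use Caffarelli's theorem \cite{C}: a probability measure
$e^{-V}\gamma$ with $V$ convex is the image of $\gamma$ under a $1$-Lipschitz
map which is the gradient of a convex function. In particular its covariance is
at most $\mathrm{Id}$, and a unit linear form exceeds its mean by $z>0$ with
probability at most $e^{-z^2/2}$.

\begin{proof}
Write $x_s=\ip x{v_s}$, and assume $u$ large in terms of $\delta$.

\smallskip\noindent{\it Step 1: recentering.} For $0\le i\le m$ let
\[
V_i(x)=\frac{u^6}2\sum_{s\in S_1\cup\dots\cup S_i}(x_s-u_s)_+^2,\qquad
Z_i=\min_{y\in\R^n}\int e^{\ip yx-V_i(x)}\dd\gamma(x).
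\]
The integral tends to infinity with $|y|$, so the minimum is attained at some
$y_i$. The probability measure $\mu_i=Z_i^{-1}e^{\ip{y_i}x-V_i}\gamma$ is then
centered. We have $Z_0=1$. As $V_m=0$ on $K-b$, Jensen's inequality gives
\[
Z_m\ge\int_Ke^{\ip{y_m}{x-b}+\ip xb-|b|^2/2}\dd\gamma(x)\ge
e^{|b|^2/2}\gamma(K).
\]
Put $\chi_i(x)=\min\{1,(u^2\max_{s\in S_i}(x_s-u_s)-1)_+\}$. Where $\chi_i>0$
we have $V_i-V_{i-1}\ge u^2/2$. Taking $y=y_{i-1}$ in the definition of $Z_i$
gives $Z_i/Z_{i-1}\le1-(1-e^{-u^2/2})\int\chi_i\dd\mu_{i-1}$. Hence
\begin{equation}\label{chain}
-\log\gamma(K)\ge\frac{|b|^2}2+(1-e^{-u^2/2})\sum_{i=1}^m\int\chi_i\dd\mu_{i-1}.
\end{equation}

\smallskip\noindent{\it Step 2: tilting.} Fix $i$ and $s\in S_i$, and write
$\mu=\mu_{i-1}$. For $0\le\theta\le u$ let $\mu^\theta=e^{-U}\mathrm dx$ be the
probability measure proportional to $e^{\theta x_s}\mu$, with mean $m_\theta$
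and covariance $C_\theta$. The gradient of $U$ is Lipschitz. For a unit vector
$v$, integration by parts gives
\[
0\le\int\ip{x-m_\theta-\nabla U}v^2\dd\mu^\theta
=\ip{C_\theta v}v-2+\int\ip{\nabla^2U\,v}v\dd\mu^\theta ,
\]
that is,
\[
\ip{(\mathrm{Id}-C_\theta)v}v\le u^6\sum_{s'\in S_1\cup\dots\cup S_{i-1}}
\mu^\theta\{x_{s'}>u_{s'}\}\,\ip v{v_{s'}}^2 .
\]
Suppose that $|m_\theta-\theta v_s|\le1$. By (a),
$u_{s'}-\ip{m_\theta}{v_{s'}}\ge\delta^2u/2-2$ for every $s'$ in this sum. With
$\beta=e^{-\delta^4u^2/20}$, condition (c) gives
\begin{equation}\label{cov}
\ip{(\mathrm{Id}-C_\theta)v_r}{v_r}\le u^{10}e^{-(\delta^2u/2-2)^2/2}\le\beta^2,
\qquad r\in S_i .
\end{equation}
As $0\le\mathrm{Id}-C_\theta\le\mathrm{Id}$, the derivative
$\frac{\mathrm d}{\mathrm d\theta}(\theta v_s-m_\theta)
=(\mathrm{Id}-C_\theta)v_s$ then has norm at most $\beta$. Now $m_0=0$ and
$u\beta<1$. By continuity, $|m_\theta-\theta v_s|\le u\beta$ and \eqref{cov}
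hold on all of $[0,u]$. Therefore
\begin{equation}\label{lap}
\log\int e^{ux_s}\dd\mu=\int_0^u\ip{m_\theta}{v_s}\dd\theta\ge
\frac{u^2}2-u^2\beta .
\end{equation}

Let $T_s$ be Caffarelli's map from $\gamma$ to $\mu^u$, and let
$f=\ip{T_s(G)}{v_r}$ with $r\in S_i$. Since $0\le\nabla T_s\le\mathrm{Id}$, the
Gaussian Poincar\'e inequality and integration by parts give
\[
\operatorname{Var}f\le\E|\nabla T_s(G)v_r|^2\le\E\ip{\nabla T_s(G)v_r}{v_r}
=\operatorname{Cov}(f,G_r).
\]
So $\operatorname{Var}(f-G_r)\le1-\operatorname{Var}f\le\beta^2$ by
\eqref{cov}. As $\#S_i\le u^2+1$,
\begin{equation}\label{coup}
\E\max_{r\in S_i}|\ip{T_s(G)-G-uv_s}{v_r}|\le(u^2+1)(u+1)\beta .
\end{equation}

\smallskip\noindent{\it Step 3: comparison with $\gamma$.} Let
$F=\chi_i/\sum_{r\in S_i}e^{ux_r}$. The denominator is at least $e^{u(u-1)}$
where $\chi_i>0$. Hence $F$ is Lipschitz for the seminorm
$\max_{r\in S_i}|x_r|$, with constant $(u^2+u)e^{-u(u-1)}$. We have
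\begin{align*}
\int\chi_i\dd\mu&=\sum_{s\in S_i}\Big(\int e^{ux_s}\dd\mu\Big)\E F(T_s(G)),\\
\int\chi_i\dd\gamma&=\sum_{s\in S_i}e^{u^2/2}\,\E F(G+uv_s).
\end{align*}
By \eqref{lap} and \eqref{coup}, with $C$ absolute,
\begin{equation}\label{comp}
\int\chi_i\dd\mu\ge e^{-u^2\beta}\Big(\int\chi_i\dd\gamma
-Cu^7\beta e^{u-u^2/2}\Big).
\end{equation}

\smallskip\noindent{\it Step 4: one block.} The integral $\int\chi_i\dd\gamma$
is at least the probability that $G_s>u_s+2u^{-2}$ for some $s\in S_i$. Replace
each $v_s$ by the unit vector of $\R^2$ with argument $j(s)/u^2$. By (b) no
correlation decreases, so by Slepian's lemma \cite{S} this probability does not
increase. The open sectors of angle $u^{-2}$ bisected by the new vectors are
disjoint. In polar coordinates we get
\[
\int\chi_i\dd\gamma\ge\frac1{2\pi u^2}\sum_{s\in S_i}
\exp\Big\{-\frac{(u_s+2u^{-2})^2}{2\cos^2(u^{-2}/2)}\Big\}
=\frac{1-O(1/u)}{2\pi u^2}\sum_{s\in S_i}e^{-u_s^2/2}.
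\]
The last sum is at least $e^{-(u+1)^2/2}$, so the error term in \eqref{comp} is
negligible. Inserting this in \eqref{chain} finishes the proof.
\end{proof}

\section{Intermediate results on the canonical metric}\label{s3}

In Sections \ref{s3}--\ref{s5} we normalize $A=1$ and call $w_k=a_k^2$ the
weights. Write $X(t)=\ip G{v_t}$, where
$v_t=(a_k\cos2\pi\lambda_kt,\,a_k\sin2\pi\lambda_kt)_{k\le N}$. Then
$|v_t-v_{t'}|=d(t-t')$ and $\ip{v_t}{v_{t'}}=\rho(t-t')$, with
\[
d(t)^2=\sum w_k|e(\lambda_kt)-1|^2,\qquad
\rho(t)=\sum w_k\cos2\pi\lambda_kt=1-\tfrac12d(t)^2 .
\]
The function $d$ is even and subadditive. It takes every value in $[0,1]$, since
$\rho$ has mean value zero. In this section $D=D(X)$, so $\sum w_k^2=1/D$. Put
$c(X)=c_*\sqrt{1+2\Delta(X)}$ if $X$ is trigonometrical, and $c(X)=c_*$
otherwise. Note that $c(X)\le6/5$, so $2\pi c(X)<8$.

\subsection{Integer frequencies}
We show that the curve $(v_t)$ has length almost $2\pi c(X)D$ or more, even
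when measured at a fixed resolution. The passage to a dual set with slowly
growing sumsets is borrowed from inverse Littlewood--Offord theory
\cite{H,NV}. We use Freiman's theorem \cite[Th.\,1.16]{N}: if
$\Gamma\subset\Z$ is finite and $\#(\Gamma+\Gamma)\le3\#\Gamma-4$, then
$\Gamma$ lies in an arithmetic progression with at most
$\#(\Gamma+\Gamma)-\#\Gamma+1$ terms.

\begin{lemma}\label{len}
There is $\delta_1=\delta_1(\alpha)>0$ such that, for every trigonometrical $X$
with $D\ge8$, one can find intervals $t_i+[0,\tau]\subset[0,2]$, $1\le i\le m$,
satisfying
\[
\delta_1\le d(\tau)\le\tfrac12,\qquad m\,d(\tau)\ge(1-8\alpha)\,2\pi c(X)D,
\]
and $d(t-t')\ge\delta_1$ whenever $t,t'$ lie in different intervals.
\end{lemma}

\begin{proof}
Choose an integer $J$ with $(5/4)^J>96/\sqrt\alpha$. Put
$r=2^{-J}\sqrt\alpha$, $M=96/r$ and $E=\{t\in[0,1]:d(t)\le r\}$.

\smallskip\noindent\underline{Case} (A): $|E|\le r/(24D)$. Take a maximal set
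$\{t_1,\dots,t_m\}\subset[0,1]$ with $d(t_i-t_j)>r$ for $i\ne j$. The sets
$t_i+E$ cover $\R/\Z$, so $m\ge24D/r$. Let $\tau$ be the least positive number
with $d(\tau)=r/3$. The intervals $t_i+[0,\tau]$ are at mutual $d$-distance at
least $r/3$, and $m\,d(\tau)\ge8D$.

\smallskip\noindent\underline{Case} (B): $|E|>r/(24D)$.

\smallskip\noindent{\it Step 1: most of the weight lies on a short
progression.} For $k\in\Z$ let
\[
\psi(k)=\Big(\frac1{|E|}\int_E|e(kt)-1|^2\dd t\Big)^{1/2}.
\]
This function is even and subadditive, and $\sum_kw(k)\psi(k)^2\le r^2$. So the
symmetric set $\Gamma_0=\{\psi\le2^{-J}\}$, which contains $0$, carries weight
at least $1-\alpha$. By the Cauchy--Schwarz inequality,
$\#\Gamma_0\ge2(1-\alpha)^2D\ge D$.

Put $\Gamma_{j+1}=\Gamma_j+\Gamma_j$. On $\Gamma_J$ we have $\psi\le1$, hence
$|\widehat{\mathbf 1_E}|\ge|E|/2$. Parseval's identity gives
\[
\#\Gamma_J\le4/|E|<MD<(5/2)^JD .
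\]
So for some $j<J$ we have $\#\Gamma_{j+1}<\frac52\#\Gamma_j\le3\#\Gamma_j-4$.
By Freiman's theorem there is an integer $q\ge1$ with
$\Gamma_0\subset\Gamma_j\subset\{qk:|k|\le MD\}$.

Put $w'_k=w(qk)$ for $1\le k\le MD$, and $w'_k=0$ otherwise. Let
$\alpha'=\alpha/\log_2(4M)$. If $\sum_{a\nmid k}w'_k<\alpha'$ for some integer
$a\ge2$, replace $q$ by $aq$ and $w'_k$ by $w'_{ak}$, and repeat. After
$i\le\log_2(4M)$ replacements, $w'$ has mass at least $1-2\alpha$ and is
supported in $[1,2^{-i}MD]$. The Cauchy--Schwarz inequality then forces
$2^i\le2M$, so the procedure stops within $\log_2(2M)$ steps. We end with
$0\le w'_k\le w(qk)$, supported in $[1,MD]$, such that
\begin{equation}\label{aper}
W:=\sum w'_k\ge1-2\alpha,\qquad
\sum_{a\nmid k}w'_k\ge\alpha'\quad\text{for all }a\ge2 .
\end{equation}

\smallskip\noindent{\it Step 2: the parabola.} Let $R^2=\sum k^2w'_k$.
Expanding the square in the definition of $\Delta(X)$,
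\[
\Delta(X)\le2-2D\sum w'_kp(k)\le2-\frac52W+\frac{R^2}{2c_*^2D^2}.
\]
Thus $R^2\ge c_*^2D^2(1+2\Delta(X)-10\alpha)$, and
\begin{equation}\label{R}
MD\ge R\ge(1-6\alpha)c(X)D\ge D/2 .
\end{equation}

\smallskip\noindent{\it Step 3: no other almost periods.} Let
$d'(y)^2=\sum w'_k|e(ky)-1|^2$. Then $d(t)\ge d'(qt)$ and
$d'(y)\le2\pi MD\|y\|$. As $|e(x)-1|\ge4\|x\|$,
\begin{equation}\label{loc}
d'(y)\ge4R\|y\|\ge D\|y\|\qquad\text{if }\|y\|\le1/(2MD).
\end{equation}
With $a_0=\lceil16\pi M\rceil$ and $\delta_0=\sqrt{\alpha'}/(2\pi Ma_0)$, we
claim that
\begin{equation}\label{glob}
d'(y)\ge\min(\delta_0,D\|y\|)\qquad\text{for all }y .
\end{equation}
Let $d'(y)<\delta_0$. On the set $\{z\in\R/\Z:d'(z)\le1\}$ we have
$\sum w'_k\cos2\pi kz\ge W-\frac12\ge\frac14$. By Parseval's identity this set
has measure at most $8/D$. It contains the arcs of radius $1/(4\pi MD)$
centered at $0,y,\dots,a_0y$, whose lengths add up to more than $8/D$. Two of
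them meet, so $\|ay\|\le1/(2\pi MD)$ for some $1\le a\le a_0$.

By \eqref{loc}, $D\|ay\|\le d'(ay)\le a\,d'(y)$. Hence $|y-l/a|\le d'(y)/D$ for
some integer $l$, and
\[
d'(l/a)\le(1+2\pi M)\delta_0\le2\sqrt{\alpha'}/a_0 .
\]
If $l/a$ were not an integer, \eqref{aper} applied to its reduced denominator
would give $d'(l/a)\ge4\sqrt{\alpha'}/a_0$. So $l/a\in\Z$ and
$D\|y\|\le d'(y)$, which proves \eqref{glob}.

\smallskip\noindent{\it Step 4: the intervals.} Let
$m=\lceil\pi MD/\alpha\rceil$, $t_i=(i-1)/(qm)$ and
$\ell=(1-\alpha)^22\pi R/m$. Since $\sin x\ge(1-\alpha)x$ on $[0,\alpha]$, we
have $d'((1-\alpha)/m)\ge\ell$. So $d(\tau)=\ell$ for some
$0<\tau\le(1-\alpha)/(qm)$. By \eqref{glob}, the intervals $t_i+[0,\tau]$ are
at mutual $d$-distance at least $\min(\delta_0,\alpha D/m)$. By \eqref{R},
$D/m\le\ell\le2\alpha$ and $m\ell\ge(1-8\alpha)2\pi c(X)D$.

In both cases $\delta_1=\min\{r/3,\ \delta_0,\ \alpha^2/(2\pi M)\}$ is
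suitable.
\end{proof}

\subsection{Cyclic approximation}
As in \cite{W}, we compare an almost periodic polynomial with a periodic one.
Here the period is supplied by the metric itself.

\begin{proposition}\label{adm}
There are $\delta,T,u_0>0$, depending only on $\alpha$, with the following
property. If $\lambda_k-\lambda_{k-1}\ge1$ for all $k\ge1$, $D\ge8$ and
$u\ge u_0$, then there is $S\subset[-T,3T]$ such that $(v_s)_{s\in S}$ is
$(\delta,u)$-admissible and
\[
\#S\ge(1-10\alpha)\,2\pi c(X)Du^2 .
\]
\end{proposition}

\begin{proof}
By Montgomery and Vaughan's inequality \cite{MV},
$\int_I|\sum c_je(x_jt)|^2\dd t\le(|I|+1)\sum|c_j|^2$ for every interval $I$ and
all $1$-separated reals $x_j$. Hence
\begin{equation}\label{mv}
\int_I\rho^2\le|I|/D\qquad\text{if }|I|\ge1 .
\end{equation}
Now let $r=\alpha\delta_1/10$, $\delta=r/3$, $T=800/r$ and
$E=\{t\in[-T,T]:d(t)\le r\}$. We first construct random intervals
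$\xi_i+[0,\tau]\subset[-T,3T]$, $1\le i\le m$. Call one of them
\emph{isolated} if its $d$-distance to all the others is at least $\delta$. We
require that the $\xi_i$ be independent, that the sum of their densities be at
most $D$, that $d(\tau)\le1$, and that
\begin{equation}\label{iso}
d(\tau)\ \E\,\#\{\text{isolated intervals}\}\ge(1-9\alpha)2\pi c(X)D .
\end{equation}

\smallskip\noindent\underline{Case} (A): $|E|\le8/D$. Take
$m=\lceil48D/r\rceil$ and the $\xi_i$ uniform on $[0,T]$, so that the densities
add up to $m/T\le D$. Let $\tau$ be the least positive number with
$d(\tau)=r/3$; then $\tau<T$ because $|E|<T$. An interval fails to be isolated
with probability at most $(m-1)|E|/T\le1/2$. So the left side of \eqref{iso} is
at least $8D$.

\smallskip\noindent\underline{Case} (B): $|E|>8/D$. As $\rho^2\ge1/2$ on $E$,
\eqref{mv} gives $|E\cap[-2,2]|\le8/D$. Thus $E$ contains some $P\in(2,T]$. If
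$X$ is trigonometrical, take $P=1$ instead. The integers $n_k$ nearest to
$P\lambda_k$ are positive and distinct. Let $\tilde d$ be the metric of the
polynomial with weights $w_k$ and frequencies $n_k$. For $|y|\le2$,
\[
|d(Py)-\tilde d(y)|\le4\pi\Big(\sum w_k\|P\lambda_k\|^2\Big)^{1/2}
\le\pi d(P)\le\pi r .
\]
Let $t_i+[0,\tilde\tau]$ be the intervals given by Lemma \ref{len} for
$\tilde d$. Put $\tau=P\tilde\tau$ and take $\xi_i$ uniform on $Pt_i+E$. The
resulting intervals are always at mutual $d$-distance at least
$\delta_1-(\pi+2)r\ge\delta$. In particular the sets $Pt_i+E$ are disjoint, and
the densities add up to at most $1/|E|\le D$. Finally
$(1-\alpha)\tilde d(\tilde\tau)\le d(\tau)\le1$, and \eqref{iso} follows.

\smallskip
In either case, for each integer $0\le j\le u^2d(\tau)$ choose
$\tau_j\in[0,\tau]$ with $d(\tau_j)=j/u^2$. The blocks
$S_i=\{\xi_i+\tau_j\}_j$ satisfy (b) by the triangle inequality, and
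$u^2d(\tau)\le\#S_i\le2u^2$. By independence, the density bound and
\eqref{mv},
\[
\E\sum_{i\ne i'}\ \sum_{s\in S_i,\,s'\in S_{i'}}\rho(s-s')^2
\le4u^4D^2\,\frac{(4T)^2}D=64T^2Du^4 .
\]
So on average at most $64T^2D$ points violate (c). Delete these points, and the
blocks of the non-isolated intervals. What remains is admissible. By
\eqref{iso} its expected size is at least
$(1-9\alpha)2\pi c(X)Du^2-64T^2D$, which suffices for large $u$.
\end{proof}

\section{Proofs of Theorems \ref{T1} and \ref{T3}}\label{s4}

\subsection{Upper bounds for the probability}
Assume that $\lambda_k-\lambda_{k-1}\ge1$ for all $k$. For Theorem \ref{T3}
this is achieved by rescaling time. Let $8\le D\le D(X)$ and let $u$ be large
in terms of $\alpha$. Take $S$ from Proposition \ref{adm}. After discarding
some points, the number $\nu=(1-\alpha)(2\pi u^2)^{-1}e^{-u^2/2}\,\#S$
satisfies
\begin{equation}\label{nu}
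(1-11\alpha)c(X)De^{-u^2/2}\le\nu\le2De^{-u^2/2}.
\end{equation}
Every subset of a translate of $S$ gives an admissible family.

For $I\subset\R$ let $K=\{x:\ip x{v_t}\le u\text{ for all }t\in I\}$, so that
$\gamma(K)=\P\{\sup_IX\le u\}$. Let $b$ be the barycenter of $K$ and
$h(t)=\ip b{v_t}$. Then $h\le u$ on $I$. We claim that for every real $t$,
\begin{equation}\label{lin}
-\log\gamma(K)\ge\frac{|b|^2}2+\frac\nu{\#S}\sum_{s\in(S+t)\cap I}
\big(1+uh(s)\big).
\end{equation}
Indeed, the terms with $h(s)<-1$ are negative. To the other points apply
Proposition \ref{dec}, with $u_s=u-\min(h(s),1)$. We have
$e^{-u_s^2/2}\ge e^{-u^2/2}(1+uh(s))$. For $|h(s)|\le1$ this follows from the
convexity of $e^{-x^2/2}$ on $[1,\infty)$, and for $1<h(s)\le u$ from
$e^{u-1/2}\ge1+u^2$. This proves \eqref{lin}.

Let $X$ be trigonometrical, $I=[0,\e]+\Z$ and $\bar v=\int_0^\e v_t\dd t$.
Integrating \eqref{lin} over $t\in[0,1]$,
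\begin{equation}\label{av}
-\log\gamma(K)\ge\frac{|b|^2}2+\e\nu+\nu u\ip b{\bar v}
\ge\e\nu-\frac12\nu^2u^2|\bar v|^2 .
\end{equation}
For $\e=1$ we have $\bar v=0$. As $\alpha$ is arbitrary, Theorem \ref{T1}(i)
follows from \eqref{nu}.

For Theorem \ref{T3} take $D=D(X)$ and $T_0=4T$. By stationarity we may assume
that $I$ contains $[-T,3T+2\lambda_1^{-1}\log D]$. Let $\zeta$ be a sum of
$\lceil\log D\rceil$ independent variables uniform on $[0,1/\lambda_1]$. Then
$S+\zeta\subset I$. Also $|\E\,e(\lambda_k\zeta)|\le\pi^{-\log D}\le1/D$ for
all $k$, so $|\E\,h(s+\zeta)|\le|b|/D$. Taking $t=\zeta$ in \eqref{lin} and
averaging,
\[
-\log\gamma(K)\ge\frac{|b|^2}2+\nu-\frac{\nu u|b|}D\ge
\nu-\frac{\nu^2u^2}{2D^2}\ge\nu\big(1-u^2e^{-u^2/2}\big).
\]
This proves Theorem \ref{T3}.\qed

\subsection{Nearly extremal polynomials}
It is convenient to use infinite series
\[
Z(t)=\sum_{k\ge1}\sqrt{w_k}\,(g_k\cos2\pi kt+g'_k\sin2\pi kt).
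\]
Let $\mathcal S(D)$ be the class of those with rapidly decreasing weights,
$\sum w_k=1$ and $\sum w_k^2<1/D$. The normalized partial sums $X$ of such a
series converge uniformly almost surely, and eventually have $D(X)>D$. By
Fatou's lemma,
\begin{equation}\label{trunc}
\Upsilon_\e(D,u)\le-\log\P\Big\{\sup_{[0,\e]}Z<u\Big\},\qquad Z\in\mathcal S(D).
\end{equation}

\begin{lemma}\label{ex}
Let $0<\e\le1$. If $D$ and $u$ are large in terms of $\alpha$ and $\e$, there
is $Z\in\mathcal S(D)$ with
\[
\P\Big\{\sup_{[0,\e]}Z<u\Big\}\ge\exp\big\{-(1+\alpha)\e c_*De^{-u^2/2}\big\}.
\]
\end{lemma}

\begin{proof}
For $f\ge0$ let
\[
\mathcal J(f)=\Big(\int_0^\infty x^2f\Big)^{1/2}\Big(\int_0^\infty f^2\Big)
\Big(\int_0^\infty f\Big)^{-5/2}.
\]
Then $\mathcal J((1-x^2)_+)=c_*$. Approximate
$\operatorname{sgn}(x)(1-x^2)_+^{1/2}$ in $L^4$ by a smooth odd function
supported in $[-1,1]$, and use the density of $C_c^\infty$ in the Schwartz
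space. This gives a real odd $\phi\in C_c^\infty(\R)$ such that
$f=|\hat\phi|^2$ satisfies $\mathcal J(f)<(1+\alpha/2)c_*$.

For real $n>0$ put $w_k=f(k/n)/\sum_{j\ge1}f(j/n)$ and $R^2=\sum k^2w_k$. As
$n\to\infty$, Riemann sums show that $R/n$ and $n\sum w_k^2$ have positive
limits, whose product is $\mathcal J(f)$. Take $n$ proportional to $D$, so that
$D\sum w_k^2\to(1+\alpha/4)^{-1}$. For large $D$ we get $Z\in\mathcal S(D)$ and
$R\le(1+0.8\alpha)c_*D$.

Since $f(0)=0$, Poisson's summation formula shows that the covariance of $Z$ is
a multiple of $\sum_{l\in\Z}(\phi*\phi)(n(t+l))$. It vanishes for
$\|t\|\ge L/n$, where $L$ depends only on $\phi$. Cut $[0,\e]$ into
$m=\lfloor\e n/L\rfloor$ equal arcs, and let $F_i$ be the event that $Z\ge u$
somewhere on the $i$th arc. Each $F_i$ is independent of the family of all the
others, its two cyclic neighbors excepted. By Rice's formula \cite{LLR}, the
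mean number of upcrossings of $u$ per unit time is $Re^{-u^2/2}$. As $\e R/m$
stays between two positive constants,
\[
\P(F_i)\le\P\{g_1\ge u\}+\frac{\e R}me^{-u^2/2}\le z(1-z)^2
\]
for some $z=(1+o(1))(\e R/m)e^{-u^2/2}$, as $u\to\infty$, uniformly in large
$D$. By the Lov\'asz local lemma \cite[Lemma 5.1.1]{AS}, no $F_i$ occurs with
probability at least $(1-z)^m=\exp\{-(1+o(1))\e Re^{-u^2/2}\}$.
\end{proof}

Theorem \ref{T1}(ii) follows from part (i), Lemma \ref{ex} and
\eqref{trunc}.\qed

\section{Proof of Theorem \ref{T2}}\label{s5}

\subsection{Above the transition}
Let $D(X)\ge D$. By Bessel's inequality,
$|\bar v|^2\le\max_kw_k\le D^{-1/2}$. So in \eqref{av},
\[
\frac12\nu u^2|\bar v|^2\le\sqrt D\,u^2e^{-u^2/2}
=\frac{u^2}{\log D}\,e^{-(u^2-u_D^2)/2}\longrightarrow0 .
\]
Assertion (i) now follows from \eqref{nu}, \eqref{av}, \eqref{trunc} and Lemma
\ref{ex}.

\subsection{Below the transition: upper bound for the probability}
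Put $\sigma=u_D-u$ and $\kappa=\kappa(\e)$. The assumption in (ii) gives
$\sigma u_D\to\infty$. Consider any sequence of trigonometrical polynomials
with $D(X)\ge D\to\infty$, and define $K,b,h$ as in Section \ref{s4}, with
$I=[0,\e]+\Z$. We want a lower bound for $-\log\gamma(K)$, so we may assume
that $-\log\gamma(K)\le\kappa\sqrt D\sigma^2$.

Let $u'=u_D-\alpha\sigma$, which tends to infinity, and
\[
E=\{t\in[0,\e]:h(t)\ge-(1-\alpha)\sigma\}.
\]
For $t\in E$ and $x\in K$ we have $\ip{x-b}{v_t}\le u'$. Take $S$ from
Proposition \ref{adm} at the level $u'$. Apply Proposition \ref{dec} at this
level to $(S+t)\cap(E+\Z)$, and integrate over $t\in[0,1]$. We obtain
\[
\kappa\sqrt D\sigma^2\ge\frac14|E|De^{-u'^2/2}
\ge\frac{|E|\sqrt D}{4\log D}\,e^{\alpha\sigma u_D/2}.
\]
Thus $|E|\le4\kappa(\sigma u_D)^2e^{-\alpha\sigma u_D/2}\to0$.

The functions $f=-h/((1-\alpha)\sigma)$ have mean zero and satisfy $f\ge1$ on
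$[0,\e]\setminus E$. Any subsequence along which $\|f\|_*$ is bounded has a
weak limit point in $L^2$. Since $|E|\to0$, that limit is at least $1$ almost
everywhere on $[0,\e]$. Fatou's lemma for the Fourier coefficients gives
$\liminf2\|f\|_*^2\ge\kappa$. Finally, by H\"older's inequality,
\[
\frac{|b|^2}2=2\sum_k\frac{|\hat h(\lambda_k)|^2}{w_k}
\ge\frac{2\|h\|_*^2}{(\sum w_k^2)^{1/2}}\ge2\sqrt D\,\|h\|_*^2 .
\]
Proposition \ref{dec} gives $-\log\gamma(K)\ge|b|^2/2$, and so
\[
-\log\gamma(K)\ge(1-\alpha)^2(\kappa-o(1))\sqrt D\sigma^2 .
\]

\subsection{Below the transition: the example}

\begin{lemma}\label{poly}
The infimum defining $\kappa(\e)$ is unchanged if $f$ is restricted to
trigonometrical polynomials with $f>1$ on $[0,\e]$.
\end{lemma}

\begin{proof}
Let $f$ be as in the definition, with $\|f\|_*<\infty$, and let $f_y(t)$ be its
average over $[t-y,t+y]$. The corresponding Fourier multiplier is bounded by
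$1$ and has $\ell^4$ norm $O(y^{-1/4})$. So $\|f_y\|_*\le\|f\|_*$, and the
Fourier series of $f_y$ converges absolutely. Applying H\"older's inequality to
its tail gives $\sup|f_y|=o(y^{-1/4})$ as $y\to0$. Moreover $f_y\ge1$ on
$[y,\e-y]$.

Add to $f_y$ two triangular functions centered at $0$ and $\e$, of half-width
$2y$ and height $H=2(1+\sup|f_y|)$. The sum is at least $1$ on $[0,\e]$. Each
triangle has mean $2yH=o(1)$ and $\|\cdot\|_*$ norm $O(Hy^{1/4})=o(1)$. It
remains to subtract the mean, multiply by a factor $1+o(1)$, and truncate the
Fourier series.
\end{proof}

Fix $f$ as in Lemma \ref{poly} with $2\|f\|_*^2\le(1+\alpha)\kappa$. Let
$Y_0(t)=\ip G{v^0_t}$ be the Gaussian polynomial whose weight at frequency $k$
is $(1-\alpha)(|\hat f(k)|/\|f\|_*)^{2/3}$. These weights have $\ell^2$ norm
$1-\alpha$. We can write $-f(t)=\ip{b_0}{v^0_t}$ with
\[
|b_0|^2/2=2\|f\|_*^2/(1-\alpha).
\]
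The open set $O=\{x:\sup_{[0,\e]}\ip x{v_t^0}<-1\}$ contains $b_0$ and does not
depend on $D$. Put $Y=D^{-1/4}Y_0$. As $\sigma D^{1/4}\to\infty$, integrating
the Gaussian density over the unit ball centered at $\sigma D^{1/4}b_0$ gives
\[
\P\Big\{\sup_{[0,\e]}Y<-\sigma\Big\}=\gamma(\sigma D^{1/4}O)
\ge\exp\big\{-(1+o(1))\sqrt D\sigma^2|b_0|^2/2\big\}.
\]
By Lemma \ref{ex} there is $Z\in\mathcal S(D/\alpha^2)$, which we take
independent of $Y$, with
\[
-\log\P\Big\{\sup_{[0,\e]}Z<u_D\Big\}=O(\sqrt D/\log D)=o(\sqrt D\sigma^2).
\]
The process $Y+(1-\E Y(0)^2)^{1/2}Z$ has variance $1$, and its weights have
$\ell^2$ norm less than $(1-\alpha)D^{-1/2}+\alpha D^{-1/2}$. So it has the law
of a member of $\mathcal S(D)$. When both events above occur, it stays below
$u_D-\sigma=u$ on $[0,\e]$. By \eqref{trunc},
\[
\Upsilon_\e(D,u)\le\Big(\frac{1+\alpha}{1-\alpha}+o(1)\Big)\kappa\sqrt D\sigma^2 .
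\]
Letting $\alpha\to0$ completes the proof of (ii).\qed

\section{Proof of Corollary \ref{C1}}

Write $A=\sum_{k\le x}a_k^2$. The level in the statement is $u\sqrt A$ with
$u^2=(2\eta+o(1))\log A$, and $D(X_x)=A^{2+o(1)}$. The inequality is therefore
a consequence of Theorem \ref{T1}(i).

For the example put
\[
s_i=\exp(i^{2/3}),\quad A_i=s_i-s_{i-1},\quad n_i=\lceil i^2A_i^2\rceil,\quad
q_i=\lceil\exp\exp s_i\rceil .
\]
For all large $i$ let $a_k^2=A_i/n_i$ when $q_i<k\le q_i+n_i$, and let $a_k=0$
for all other $k$. Then $\sum a_k^4\le\sum i^{-2}<\infty$. For
$q_i\le x<q_{i+1}$ we have $A\sim s_i\sim\log\log x$.

For such $x$ write $X_x(t)=\operatorname{Re}\sum_{j\le i}e(q_jt)Z_j(t)$, where
the $Z_j$ are complex trigonometrical polynomials of degree at most
$n=\max_{j\le i}n_j=A^{2+o(1)}$. Then $X_x\le Q:=\sum_{j\le i}|Z_j|$.
Bernstein's inequality, applied to $\operatorname{Re}\sum\omega_jZ_j$ with
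$|\omega_j|=1$, shows that $Q$ is Lipschitz with constant $2\pi n\sup Q$. So
$\sup Q$ is at most $1+O(1/\log A)$ times the maximum of $Q$ over
$\lceil n\log A\rceil$ equally spaced points.

For each $t$, $Q(t)$ is a $\sqrt A$-Lipschitz seminorm of the Gaussian
coefficients. Since $A_j\sim\frac23j^{-1/3}s_j$ and $\log A\sim i^{2/3}$,
\[
\E\,Q(t)\le\sum_{j\le i}\sqrt{2A_j}=O(i^{1/6}\sqrt A)=o(\sqrt{A\log A}).
\]
By Gaussian concentration,
$\P\{Q(t)>(1-o(1))u\sqrt A\}\le A^{-\eta+o(1)}$. Royen's theorem \cite{R}
states that $\gamma(K\cap K')\ge\gamma(K)\gamma(K')$ for symmetric convex sets
$K,K'$. Applying it over the grid points,
\[
\P\Big\{\sup_{0\le t\le1}X_x(t)\le u\sqrt A\Big\}\ge
\big(1-A^{-\eta+o(1)}\big)^{\lceil n\log A\rceil}=e^{-A^{2-\eta+o(1)}}.
\]
This proves the corollary.\qed

\end{document}
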